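# An Approximation Scheme for Generalized Assignment with Colors and Setups on Few Bin Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Generalized Assignment Problem* (GAP), items are packed into capacitated bins, and the size and profit of an item depend on its bin. We study an extension in which items have colors. A color occupies setup space in every bin it uses, each bin admits a limited number of colors, and each color may use a limited number of bins. Bins have the same *type* if they agree on all sizes, profits and setups; their capacities and color limits may differ. Our main result is a deterministic polynomial-time approximation scheme for every fixed number $t$ of types, with any number of bins and colors. If setups also have costs, the net profit obtained is at least $(1-\varepsilon)$ times the profit of any solution, minus the cost of that solution. Special cases include Multiple Knapsack with Setups, and *Multi-Knapsack with Assignment Restrictions and Color Constraints* (MKARCC) with $t$ distinct restriction sets. Under Gap-ETH the bound on $t$ is necessary: for small $\varepsilon$, the running time of a $(1-\varepsilon)$-approximation for MKARCC must have exponent $\Omega(t/\varepsilon)$, even with nested restriction sets and one color per bin.

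## 1 Introduction

Jobs often come in families, and a resource must be prepared for a family before it can serve any of its jobs. A machine needs a setup, a disk needs a copy of a file [13], and a steel slab can supply only a few production routes [6]. We represent families by colors, and ask when the most profitable assignment can be approximated arbitrarily well.

**Definition 1.1** *A* **polynomial-time approximation scheme** *(PTAS) gives, for every fixed $\varepsilon>0$, a polynomial-time algorithm whose solution has at least $1-\varepsilon$ times the optimal value. The scheme is* **efficient** *(an EPTAS) if the exponent of its running time does not depend on $\varepsilon$.*

Beniaminy [3] gave a $(1-1/e)$-approximation for assignment with fixed profits and a constant color limit, and singled out assignment restrictions as the obstacle to a PTAS. We make this observation quantitative. A PTAS exists whenever the number of distinct restriction sets is bounded, even with setups and type-dependent sizes and profits. Under Gap-ETH, allowing that number to grow, however slowly, rules out a PTAS.

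Section 2 defines the problems and reviews earlier results. Section 3 collects rounding tools. Section 4 proves the main result, and Section 5 proves the lower bound.

## 2 Problems Considered in this Research

All input numbers are non-negative integers, and $N$ denotes the input length. Item sizes are assumed positive. (Otherwise, multiply all item sizes, setup sizes and capacities by $n+1$, replace zero item sizes by 1, and add $n$ to every capacity.)

### 2.1 GAP with Colors and Setups (GAPCS)

**GAP with Colors and Setups (GAPCS):**

*Instance:* A set $J$ of $m$ bins, and a set $I$ of $n$ items partitioned into color classes $I_a$. Bin $j$ has a type in $\{1,\dots,t\}$, a capacity $c(j)$ and a limit $K(j)$. Color $a$ has a limit $K(a)$. In a bin of type $\tau$, item $i$ has size $\ell(i,\tau)$ and profit $p(i,\tau)$, and color $a$ has setup size $b(a,\tau)$ and setup cost $w(a,\tau)$.

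*Objective:* Find a feasible assignment $A$ that maximizes its profit $p(A)$ minus its setup cost $w(A)$.

A color is set up once in every bin that contains one of its items. An assignment is feasible if the item sizes and setup sizes in each bin $j$ total at most $c(j)$, bin $j$ contains at most $K(j)$ colors, and color $a$ appears in at most $K(a)$ bins. All limits may be assumed to lie between 1 and $n$.

We write $\ell_\tau(\cdot)$ and $p_\tau(\cdot)$ for the total size and profit of a set, or of a fractional vector, of items.

**Definition 2.1** *A* piece *of color $a$ and type $\tau$ is a nonempty set $X\subseteq I_a$. Its* length *is $b(a,\tau)+\ell_\tau(X)$, its profit is $p_\tau(X)$, and its cost is $w(a,\tau)$.*

We view a solution as a placement of disjoint pieces into bins of their types. Bin $j$ receives at most $K(j)$ pieces of total length at most $c(j)$, and color $a$ has at most $K(a)$ pieces. Pieces of one color may share a bin, since merging them only helps.

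### 2.2 Multi-Knapsack with Assignment Restrictions and Color Constraints (MKARCC)

**MKARCC:**

*Instance:* Items with sizes $\ell(i)$, profits $p(i)$ and colors. Bins with capacities $c(j)$, a limit on the number of colors, and sets $I(j)$ of admissible items.

*Objective:* Find a feasible assignment of maximum profit.

An inadmissible item can be given a prohibitive size. Hence MKARCC with $t$ distinct sets $I(j)$ is a case of GAPCS with $t$ types and no setups.

### 2.3 Related problems

GAPCS with one type and no limits is **Multiple Knapsack with Setups**. Setting $K(a)=1$ gives the variant in which a family may not be split between knapsacks. One type, no setups and limits on bins only give **Class-Constrained Multiple Knapsack** (CCMK). Without setups and limits, GAPCS is GAP, and with one type it is then the **Multiple Knapsack Problem** (MKP).

### 2.4 Previous work

The ratio $1-1/e$ for GAP with fixed profits is due to [3, 21], and [3] extends it to a constant color limit. Fleischer et al. [12] obtain $1-1/e-\varepsilon$ for every separable assignment problem whose single-bin case has an approximation scheme. Feige and Vondrák [10] improve on $1-1/e$ for GAP without colors.

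With colors and arbitrary sets $I(j)$, the ratio $1-1/e$ cannot be improved by a constant unless P = NP. Indeed, take one color per bin and non-binding capacities, and regard colors as bidders and bins as goods. MKARCC becomes welfare maximization with coverage valuations, for which Khot et al. [18] proved this threshold.

MKP has a PTAS [5] and an EPTAS [14]. The PTAS of Shachnai and Tamir for CCMK [23] assumes a constant number of colors. There are also schemes for unit items in identical bins with color limits [13], and for identical bins with a cardinality constraint [8].

For makespan minimization, schemes are known with class constraints on identical machines [16], with setups on identical or related machines [15, 17], and with few machine types [4]. These may exceed a target load by a factor $1+\varepsilon$, whereas our capacities are strict. We know of no published scheme for Multiple Knapsack with Setups with arbitrarily many bins and families, or for MKARCC with a fixed number $t\ge2$ of restriction sets.

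### 2.5 This work: New results for GAPCS and MKARCC

Theorem 4.1 gives a PTAS for GAPCS with fixed $t$ and no setup costs. With setup costs, it guarantees net profit at least $(1-\varepsilon)p(A^*)-w(A^*)$ for every feasible $A^*$. A multiplicative guarantee on net profit is impossible unless P = NP: with one bin and one color, deciding whether the net profit can be positive is the knapsack problem.

Theorem 5.1 shows that MKARCC is APX-hard with nested sets $I(j)$. It also shows that, under Gap-ETH, the exponent of a scheme must be $\Omega(t/\varepsilon)$.

## 3 Rounding Tools

The tools of this section are versions of known techniques, proved here in the form we need. Lemmas 3.1 and 3.4 use linear grouping [11] in its fractional form [9]. Lemma 3.2 is a form of the Shapley–Folkman lemma, and Lemma 3.3 is iterative rounding [19]. In the proofs of Sections 3 and 4, $\varepsilon$ is a sufficiently small power of $1/2$.

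### 3.1 Grouping and basic solutions

**Lemma 3.1** *Let a total mass $D$ be distributed on a finite set $Z$ of numbers. One can find $T\subseteq Z$, containing $\min Z$ and $\max Z$, with $|T|\le1/\varepsilon+2$ and the following property. Rounding all numbers up to $T$, or all numbers down to $T$, changes the mass of any half-line $[s,\infty)$ by at most $\varepsilon D$.*

**Proof:** Scan $Z$ upwards, and add a number to $T$ when the mass accumulated since the previous element of $T$ exceeds $\varepsilon D$. Each open gap of $T$ has mass at most $\varepsilon D$, and only numbers from one gap can cross $s$. □

**Lemma 3.2** *Suppose that each of several players has a probability distribution on a finite list of vectors in $\mathbb Q^D$. In polynomial time we can change the distributions, without enlarging their supports or changing the sum of their expectations, so that the following holds. Call a player* split *if its distribution is not a point mass. The split players can be assigned distinct coordinates, each receiving a coordinate in which some vector of its support is non-zero.*

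**Proof:** Take a vertex of the polytope of admissible distributions. For each split player, take the difference of two vectors in its support. These differences are linearly independent, since a dependency would allow a perturbation in both directions. Their matrix therefore has a non-singular square submatrix that involves all split players. A non-zero term of its determinant gives the assignment. □

**Lemma 3.3** *Let $x^1,\dots,x^r\ge0$ be vectors on the items with $\sum_k x^k\le\mathbf 1$. For each $k$, at most $D$ linear functions with non-negative coefficients are given, one of which is called the profit. In polynomial time we can find disjoint sets $Y_k\subseteq\operatorname{supp}x^k$ such that:*

- *no function of index $k$ is larger on $Y_k$ than on $x^k$;*
- *the profit of $Y_k$ is at least that of $x^k$, minus $2D$ times the largest profit of an item in $\operatorname{supp}x^k$.*

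**Proof:** Freeze the integral variables. On the others, move to a vertex of the polytope defined by non-negativity, the item constraints $\sum_kx^k_i\le1$, and equations preserving all the given functions. If a variable becomes integral, freeze it and repeat.

Otherwise, suppose $\nu$ fractional variables remain, in $r'$ of the vectors. A tight item constraint contains at least two of them, so $\nu\le\nu/2+Dr'$. Thus one of these vectors has at most $2D$ fractional variables. Set them to zero and repeat. This happens at most once to each vector. □

### 3.2 Fractional families of pieces

A *token* is a triple $g=(\tau,q,s)$ consisting of a type, a *weight* $q>0$ and a length $s$. It stands for room for one piece of type $\tau$, profit at most $q$ and length at most $s$.

Fix a color $a$, and write $b=b(a,\tau)$. A *pattern* is a possibly empty set $E\subseteq I_a$ of at most $1/\varepsilon$ items, with profits in $(\varepsilon q,q]$ and with $b+\ell_\tau(E)\le s$. Let $\mathcal C(a,g)$ consist of the non-negative pairs $(x,d)\in\mathbb R^{I_a}\times\mathbb R$ for which there are pattern multiplicities $z_E\ge0$ satisfying

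$$\sum_Ez_E=d,\qquad x_i=\sum_{E\ni i}z_E\ \text{ whenever }p(i,\tau)>\varepsilon q,\qquad \ell_\tau(x)\le(s-b)d,\qquad p_\tau(x)\le qd .$$

This is a convex cone with a polynomial-size description. It grows with $s$, and every item in the support of $x$ has profit at most $q$.

**Lemma 3.4** *Given $(x,d)\in\mathcal C(a,g)$ with $x\le\mathbf 1$, we can compute at most $1/\varepsilon^2+3$ non-negative linear functions, including $p_\tau$, with the following property. If none of them is larger on $Y\subseteq\operatorname{supp}x$ than on $x$, then we can form from $Y$ at most $d$ disjoint pieces of length at most $s$, with total profit at least $p_\tau(Y)-2\varepsilon qd-O(q/\varepsilon^2)$.*

**Proof:** Assume $d>0$. Call an item heavy if its profit exceeds $\varepsilon q$. The heavy items have $x$-mass at most $d/\varepsilon$. Sort them by non-increasing size and cut the list into groups $H_1,\dots,H_r$. Each group has mass less than $\varepsilon d+1$, and each group but the last has mass at least $\varepsilon d$. Then $r\le1/\varepsilon^2+1$. The functions are $p_\tau$, $\ell_\tau$, and the number of items in each group.

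Replace $z$ by a basic solution that preserves $\sum_Ez_E$ and all the sums $\sum_Ez_E|E\cap H_k|$. Taking $\lceil z_E\rceil$ copies of each pattern gives $d'$ copies, where $d\le d'\le d+r+1$. For $k<r$, the copies contain at least $\lceil\varepsilon d\rceil\ge|Y\cap H_{k+1}|$ occurrences of items of $H_k$. Put the items of $Y\cap H_{k+1}$ in these places, and clear all other places. Discard $Y\cap H_1$, losing at most $(\varepsilon d+1)q$.

Since $\ell_\tau(Y)\le(s-b)d'$, the remaining room suffices for the non-heavy items of $Y$. Lay them consecutively through it, and discard those that straddle two copies. This loses at most $\varepsilon qd'$. Finally, keep the $\lfloor d\rfloor$ most profitable copies. As $p_\tau(Y)\le qd$, this loses at most $(r+2)q$. □

We also use perfect hash families, as in color coding.

**Theorem 3.5 (see [1])** *In time $2^{O(k)}N^{O(1)}$ one can construct a family of maps from $\{1,\dots,N\}$ to $\{1,\dots,k\}$ such that every set of at most $k$ elements is mapped injectively by some member.*

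## 4 An Approximation Scheme for GAPCS with Few Bin Types

Our main result is the following.

**Theorem 4.1** *For every fixed $t$ and $\varepsilon>0$, there is a deterministic polynomial-time algorithm for GAPCS with $t$ types that returns a feasible assignment $A'$ satisfying*
$$p(A')-w(A')\ge(1-\varepsilon)p(A^*)-w(A^*)\quad\text{for every feasible }A^*.$$

We use a linear program in which colors demand tokens and bins supply them. Two-level programs of this kind appear in scheduling [15, 16]. After grouping, only $O(\log N)$ constraints link the colors and bins, so all but $O(\log N)$ of them can be made to behave integrally.

The exceptional colors and bins may, however, carry all the profit. Each may hesitate between a few valuable pieces and very many cheap ones. We show that a constant number of bits on average for each of them suffices to make these two choices independent. A total of $O(\log N)$ bits can be enumerated, as in [5].

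For the proof, rename the accuracy in the theorem $\rho$, which we may take to be a power of $1/2$. The symbol $\varepsilon$ now denotes a smaller constant, chosen at the end. Constants in $O(\cdot)$ depend only on $t$, while those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$. By padding, $N=2^L$ is a sufficiently large power of two that exceeds $n+m$.

Let $\Phi=(1-\rho)p-w$, defined on pieces and on solutions, and let $\mathrm{opt}=\max\Phi$. If $\mathrm{opt}=0$, the empty assignment suffices. Otherwise we guess, among polynomially many options, a power of two $W$ with $\mathrm{opt}\le W<2\,\mathrm{opt}$.

### 4.1 Reducing the range of lengths

A *slotted solution* gives each piece a *slot*, whose integer length is at least the length of the piece. The slots in bin $j$ must have total length at most $c(j)$.

**Lemma 4.2** *We can compute a set $U$ of $O_\varepsilon(L^2)$ positive integers such that some slotted solution has $\Phi\ge(1-12\varepsilon)\mathrm{opt}$ and has all its slot lengths in $\bigcup_{u\in U}[u,Nu]$.*

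**Proof:** Here "value" refers to $\Phi$. Start with an optimal solution whose slots fit its pieces exactly, and delete the pieces of value at most $\varepsilon W/N$.

Classify the other pieces by type and by value rounded up to a power of two. In a class of $\nu\ge1/\varepsilon$ pieces, sort the slots by non-increasing length and cut them into blocks of $\lfloor\varepsilon\nu\rfloor$. Shrink each slot to the smallest length in its block. Discard the pieces of the first block, and move every other piece $\lfloor\varepsilon\nu\rfloor$ positions towards the front.

The loss so far is at most $3\varepsilon W$. The slots now form at most $D=O_\varepsilon(L)$ *batches*, each with a common type and length, where the integer $D$ is known in advance. Let $\eta=\varepsilon W/D$.

*Definition of $U$.* Fix a type $\tau$. Let $\pi_a(r)=0$ if $b(a,\tau)>r$. Otherwise, let $\pi_a(r)$ be the positive part of the value of the piece formed by all items of $I_a$ of size at most $r$ (zero if there are none). Let $\Theta$ consist of the numbers $(1+\varepsilon)^k\varepsilon W/N$, $k\ge0$, up to the first that is at least $W$. For $\theta\in\Theta$, put
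$$\Psi_\theta(r)=\sum_a(\pi_a(r)-\theta)^+ .$$
Let $U$ consist of the points at which the non-decreasing function $\min\{\lfloor\Psi_\theta/\eta\rfloor,\,W/\eta+1\}$ jumps, for some $\tau$ and $\theta$. Jumps occur only at item sizes and setup sizes, so $U$ is computable. Its size is at most $t|\Theta|(W/\eta+1)=O_\varepsilon(L^2)$.

*Refilling a batch.* We process each batch once, keeping all piece values positive. Suppose the batch has $\kappa$ slots of type $\tau$ and length $s$. Let $u$ be the largest element of $U\cup\{0\}$ with $u\le s$. If $s\le Nu$, do nothing.

Otherwise, empty these slots, and let $v_0$ be the value removed. Let $P_a$ be the value of the remaining pieces of color $a$. Define $\mu_a(r)$ as the largest of the following gains:

- zero;
- $\pi_a(r)-P_a$, obtained by replacing all pieces of color $a$ by one new piece;
- the value of a new piece formed by all unpacked items of $I_a$ of size at most $r$, provided $b(a,\tau)\le r$ and $a$ has fewer than $K(a)$ pieces.

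One slot of length $Nr$ suffices to realize this gain. Moreover,
$$\pi_a-P_a\le\mu_a\le\pi_a,\qquad \mu_a(s)-\mu_a(u)\le\pi_a(s)-\pi_a(u). \tag{1}$$
It suffices to check the last inequality for the positive part of the third gain. If $b(a,\tau)>u$, both functions vanish at $u$. Otherwise it follows from the convexity of $x\mapsto(x-w(a,\tau))^+$, since the unpacked items form a subset of $I_a$.

Shrink the slots to length $Nu$, and use them to realize the $\kappa$ largest gains $\mu_a(u)$. Let $v$ be the total gain. The result is feasible, so $v+\sum_aP_a\le W$.

Let $\theta_0$ be the $\kappa$-th largest gain, or zero if there are fewer than $\kappa$ colors. Then $v=\kappa\theta_0+\sum_a(\mu_a(u)-\theta_0)^+$. Let $\theta$ be the least element of $\Theta$ with $\theta\ge\theta_0$. By (1), $\Psi_\theta(u)\le v+\sum_aP_a\le W$. As $U$ has no point in $(u,s]$, we get $\Psi_\theta(s)-\Psi_\theta(u)\le\eta$. Using (1) and convexity once more,
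$$v_0\le\kappa\theta+\sum_a(\mu_a(s)-\theta)^+\le\kappa\theta+\sum_a(\mu_a(u)-\theta)^++\eta\le(1+\varepsilon)v+\frac{\kappa\varepsilon W}{N}+\eta .$$

This step therefore loses at most $\varepsilon v_0+\kappa\varepsilon W/N+\eta$. An unprocessed batch never receives new pieces, so the numbers $v_0$ total at most $W$. All the steps together lose at most $3\varepsilon W$. Deleting the empty slots completes the proof. □

Fix a slotted solution $A$ that maximizes $\Phi$ among those whose slot lengths are as in Lemma 4.2. By maximality, no color can increase its profit by refilling its own slots. We guess the least power of two $V\ge p(A)$, and define
$$R=\{0\}\cup\{\lceil(1+\varepsilon)^ku\rceil:\ u\in U,\ k\ge0,\ (1+\varepsilon)^k\le N^2\}.$$
Then $|R|=O_\varepsilon(L^3)$. For every sum $r^*$ of slot lengths of $A$, the set $R$ has an element in $[(1-\varepsilon)r^*,r^*]$.

### 4.2 The linear program

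Let $\delta=\varepsilon^42^{-4/\varepsilon}$, and let $\beta$ be the largest power of two not exceeding $\varepsilon^3V/L$. Since $N$ is large, $\beta\ge V/N$. A *budget* is a power of two in $[V/N,16V]$. Token weights are powers of two in $[\delta V/N^2,16V]$. The tokens with a common type and weight form a *market*.

Colors and bins are called *agents*. A *mode* of an agent consists of a *signature*, which includes a budget $B$, and a *head*. Each signature determines a polytope, whose points are called *tails*.

**Modes of a color $a$.** Let $B$ be a budget, and let $\sigma\in[\delta B,\varepsilon^4B]$ be a power of two. Call $i\in I_a$ *$\tau$-cheap* if $p(i,\tau)\le\sigma$. Sort the $\tau$-cheap items by non-increasing ratio of profit to size. Let $\Gamma_k$ be the shortest fractional prefix of profit $k\varepsilon B$, or the whole list if no such prefix exists. Define
$$\mathcal F_\tau=\{\,k'\varepsilon\,\ell_\tau(\Gamma_k)/2:\ k'=0,\dots,2/\varepsilon,\ \ k=0,\dots,3/\varepsilon\,\}.$$

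A signature consists of $B$, $\sigma$, an integer $0\le h\le\min\{\varepsilon B/\sigma,K(a)\}$, and, for every type $\tau$, numbers $F_\tau\in\mathcal F_\tau$ and $G_\tau\in\{0,\varepsilon B,\dots,B\}$.

A head consists of $h$ triples $(\tau_k,E_k,\varphi_k)$ with the following properties.

- The sets $E_k\subseteq I_a$ are disjoint and have at most $\varepsilon B/\sigma$ items in total. No item of $E_k$ is $\tau_k$-cheap.
- The shares $\varphi_k\ge0$ are multiples of $\sigma/B$, and the shares of each type total at most 1.
- The numbers $p_k=p_{\tau_k}(E_k)+\varphi_kG_{\tau_k}$ total at most $B$.

Triple $k$ has value $p_k-w(a,\tau_k)$. It demands one token of type $\tau_k$ and length $\lceil b(a,\tau_k)+\ell_{\tau_k}(E_k)+\varphi_kF_{\tau_k}\rceil$. The weight of this token is the least power of two that is at least $\max\{p_k,\sigma\}$. These weights total at most $3B$.

A tail consists of a *filler* $x^\tau\ge0$ on the $\tau$-cheap items for every type, and a pair $(x^g,d_g)\in\mathcal C(a,g)$ for every token $g$ of weight $q_g\le\sigma$. They satisfy
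$$\ell_\tau(x^\tau)\le F_\tau,\quad p_\tau(x^\tau)=G_\tau,\quad\sum_\tau x^\tau+\sum_gx^g\le\mathbf 1,\quad\sum_gd_g\le K(a)-h,\quad\sum_gq_gd_g\le3B .$$
The tail demands $d_g$ copies of $g$, and has value $\sum_g\big(p_{\tau_g}(x^g)-w(a,\tau_g)d_g\big)$. The fillers reserve the cheap items that the head will use.

We allow only the following token lengths: zero, the lengths demanded by heads, and the numbers $b(a,\tau)+\ell_\tau(E)+f$. Here $E\subseteq I_a$ has at most $1/\varepsilon$ items, and $f\le\max_jc(j)$ is zero or of the form $\lceil(1+\varepsilon)^k\rceil$. Thus there are polynomially many tokens.

**Modes of a bin $j$.** A signature consists of a budget $B$, an integer $0\le h\le\min\{1/\varepsilon^2,K(j)\}$, and a number $r\in R$. The bin supplies only tokens of its own type.

A head supplies $h$ tokens with weights in $(\varepsilon^2B,B]$, total weight at most $B$, and total length at most $c(j)-r$. A tail supplies $u_g\ge0$ copies of each token $g$ of weight at most $\varepsilon^2B$, subject to
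$$\sum_gs_gu_g\le r,\qquad\sum_gu_g\le K(j)-h,\qquad\sum_gq_gu_g\le B .$$
Heads and tails of bins have value zero.

Every agent has polynomially many modes, and all tokens in a head have weights in $[\delta B,B]$.

**Plans.** A mode or signature is *small* if $B\le\beta$, and *big* otherwise. A *plan* pins some agents, permitting each of them a single mode. To every other agent it permits all small modes, together with the modes of at most one big signature, whose budget is at most $\varepsilon^3V$.

The program of a plan has a variable $y_\mu$ for each permitted mode $\mu$. For a signature $\lambda$ of an agent, let $y_\lambda$ be the sum of $y_\mu$ over its modes, and let $P_\lambda$ be its polytope of tails. The vector variable $z_\lambda$ represents $y_\lambda$ times a tail. Total value, demand and supply are obtained by adding the heads, with coefficients $y_\mu$, and the vectors $z_\lambda$.

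$$\begin{array}{lll}
\max&\text{total value}-\sum_{\tau,q}q\,\Delta_{\tau,q}\\
\text{s.t.}&\sum_{\mu\text{ of the agent}}y_\mu=1&\text{for every agent}\\
&\sum_\mu B_\mu y_\mu\le22V\\
&z_\lambda\in y_\lambda P_\lambda&\text{for every }\lambda\\
&\sum_{s'\ge s}\big(\mathrm{demand}(\tau,q,s')-\mathrm{supply}(\tau,q,s')\big)\le\Delta_{\tau,q}&\text{for every token }(\tau,q,s)\\
&y,\Delta\ge0 .
\end{array}\tag{2}$$

The third condition is expressed by multiplying the constant terms in the description of $P_\lambda$ by $y_\lambda$. Hence (2) is a linear program of polynomial size.

### 4.3 Finding a good plan

The next lemma explains why a constant number of filler sizes suffices.

**Lemma 4.3** *Let $S$ be a set of $\tau$-cheap items of profit at most $B$ and size $F^*$. Suppose that every fractional set of $\tau$-cheap items of size at most $F^*$ has profit at most $2B$. Then there are $F\in\mathcal F_\tau$ and $0\le x\le\mathbf 1_S$ with $\ell_\tau(x)\le F\le F^*$ and $p_\tau(x)\ge p_\tau(S)-\varepsilon B$.*

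**Proof:** We omit the subscript $\tau$. Take the largest $k\le3/\varepsilon$ with $\ell(\Gamma_k)\le F^*$.

If $k=3/\varepsilon$, then $p(\Gamma_k)\le2B$ forces $\Gamma_k$ to be the whole list. So $F^*=\ell(\Gamma_k)\in\mathcal F$, and $x=\mathbf 1_S$ works. Now let $k<3/\varepsilon$.

If $2F^*\ge\ell(\Gamma_{k+1})$, round $F^*$ down to a multiple $F$ of $\varepsilon\ell(\Gamma_{k+1})/2$. Then $F\ge(1-\varepsilon)F^*$, and $x=(1-\varepsilon)\mathbf 1_S$ works.

Otherwise, take $F=\ell(\Gamma_k)$ and $x=\min\{\mathbf 1_S,\Gamma_k\}$, coordinatewise. The vector $x'=\max\{\mathbf 1_S,\Gamma_k\}$ has size at most $2F^*<\ell(\Gamma_{k+1})$. A greedy prefix has maximum profit for its size, so $p(x')\le p(\Gamma_{k+1})\le p(\Gamma_k)+\varepsilon B$. Hence $p(x)=p(S)+p(\Gamma_k)-p(x')\ge p(S)-\varepsilon B$. □

**Proposition 4.4** *In polynomial time we can list plans such that, for one of them, program (2) has value at least $p(A)-w(A)-O(\varepsilon)V$.*

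**Proof:** We derive from $A$ one mode and one tail for each agent, and then show how to list a plan that permits these modes.

*Colors.* Let $B$ be the least budget that is at least the profit of color $a$ in $A$. These budgets total at most $3V$.

Let $\nu(\sigma)$ count the pieces of color $a$ of profit above $\sigma$, plus its packed items of profit above $\sigma$. The sum of $\sigma\nu(\sigma)$ over all powers of two is at most $4B$. The interval $[\delta B,\varepsilon^4B]$ contains more than $4/\varepsilon$ powers of two, so one of them satisfies $\sigma\nu(\sigma)\le\varepsilon B$. Fix it.

The $h$ pieces of profit above $\sigma$ will form the head. In the $k$-th of them, let $E_k$ be the set of items of profit above $\sigma$, and let $f_k$ be the total size of the other items. For a type $\tau$, let $S$ be the set of these other items in the head pieces of type $\tau$, and let $F^*=\ell_\tau(S)$.

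The hypothesis of Lemma 4.3 holds. To see this, cut the greedy prefix of size $F^*$ into segments of the corresponding lengths $f_k$. After discarding at most $h$ broken items, of total profit at most $\varepsilon B$, we obtain a refilling of slots of color $a$. Its profit is at most $B$, by the choice of $A$.

The lemma gives $F_\tau$ and a vector $x$. Scale $x$ down until its profit is a multiple $G_\tau$ of $\varepsilon B$, and use it as the filler $x^\tau$. Let $\varphi_k$ be $f_k/F^*$ rounded down to a multiple of $\sigma/B$, or zero if $F^*=0$. The shares lose at most $h\sigma/B\le\varepsilon$ in total. So the head loses at most $3\varepsilon B$ of profit per type.

Give each remaining piece $X$ the least weight $q$ that is at least its profit. Then $q\le\sigma$. Let $E$ be the set of its items of profit above $\varepsilon q$, and round the size of $X\setminus E$ down to an allowed number $f$. The pair $(\mathbf 1_E+(1-\varepsilon)\mathbf 1_{X\setminus E},\,1)$ lies in the cone of the token $(\tau,q,b(a,\tau)+\ell_\tau(E)+f)$. These pairs and the fillers form the tail.

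Every piece now corresponds to a token that is no longer than its slot. The tokens of color $a$ weigh at most $2B+\varepsilon B+\delta V/N\le3B$ in total. Thus all tokens together weigh at most $9V$. The total value is at least $p(A)-w(A)-O(\varepsilon)V$.

*Bins.* Initially each slot supplies the token of its piece, so supply equals demand. We modify the supply in three steps, and pay for each by increasing $\Delta$. Deleting a token of weight $q$ costs $q$. The *load* of a bin is the total weight of its tokens.

First, let $M=9V/(\varepsilon\beta)$. For each type and each integer $k=\lceil(1+\varepsilon)^i\rceil\le N$, mark the $M$ bins of largest capacity among those of that type with $K(j)\ge k$. If there are fewer, mark all of them. The set $J^*$ of marked bins has size $O_\varepsilon(L^2)$.

Let $j\notin J^*$ have load above $\beta$, and take the largest such $k\le K(j)$. There are $M$ marked bins of its type with capacity at least $c(j)$ and limit at least $k$. One of them has load at most $\varepsilon\beta$. Empty that bin, move into it the (at most) $k$ heaviest tokens of $j$ with their slots, and empty $j$. This costs at most $2\varepsilon$ times the load of $j$. At a total cost of $O(\varepsilon)V$, all bins of load above $\beta$ therefore lie in $J^*$.

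Second, in every market of weight above $\varepsilon^2\beta$, round the supplied lengths down using Lemma 3.1. This costs at most $9\varepsilon V$. Give each resulting token a *name*, consisting of its type, its weight and the rank of its length in the set $T$ of that lemma. The set $\Lambda$ of possible names is known in advance, and $|\Lambda|=O_\varepsilon(\log L)$.

Third, give bin $j$ the least budget $B$ that is at least its load. Its tokens of weight above $\varepsilon^2B$ form the head. Let $r_j$ be the largest element of $R$ not exceeding $c(j)$ minus the total length of the head. By the property of $R$, the number $r_j$ is at least $1-\varepsilon$ times the total length of the other slots. So the other tokens, with multiplicities scaled by $1-\varepsilon$, form a tail. This costs at most $9\varepsilon V$.

The budgets of the bins total at most $19V$. We have thus obtained a solution of (2) of the required value, for any plan that permits the chosen modes.

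*Listing the plans.* At most $22/\varepsilon^3$ agents have budgets above $\varepsilon^3V$. We enumerate these agents and their modes, and pin them. It remains to recover the other big signatures.

For a bin $j$ with a big mode, let $H_j$ be the multiset of names in its head. For $\xi\in\mathbb R^\Lambda$, write $\xi(H_j)$ for the corresponding sum of coordinates. Consider the system
$$\xi\ge0,\qquad r_j\le c(j)-\xi(H_j)\le r_j^+-1\quad\text{for all such }j,$$
where $r_j^+$ is the successor of $r_j$ in $R$. The upper bound is omitted if there is no successor. The true token lengths are integers and satisfy this system, so the system has a vertex $\xi$.

This vertex is determined by $|\Lambda|$ equations. Each equation sets a coordinate to zero, or sets $c(j)-\xi(H)$ equal to $r$ or $r-1$. Here $j\in J^*$, $r\in R$, and $H$ is a multiset of at most $1/\varepsilon^2$ names. There are $L^{O_\varepsilon(1)}$ such equations. We can therefore enumerate all $L^{O_\varepsilon(\log L)}\le N^{O_\varepsilon(1)}$ candidates for $\xi$. Given the right one, $r_j$ is the largest element of $R$ not exceeding $c(j)-\xi(H_j)$.

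Now every big signature can be decoded from the identity of its agent and a short *label*. The label gives $\log_2(B/\beta)$ in unary, followed by $O_\varepsilon(1)$ bits. For a bin, these bits describe $H_j$, with weights given relative to $B$. For a color, they describe $\sigma/B$, $h$, the ratios $G_\tau/B$, and the indices $k,k'$ of each $F_\tau$.

At most $\kappa=22V/\beta=O_\varepsilon(L)$ agents have big modes. Since the ratios $B/\beta$ total at most $\kappa$, their labels have total length $O_\varepsilon(L)$. Enumerate the maps of Theorem 3.5 from the agents to $\{1,\dots,\kappa\}$, and all tables of $\kappa$ labels of total length $O_\varepsilon(L)$. Each unpinned agent decodes the label in its cell, and is permitted the resulting signature if it is valid and has budget at most $\varepsilon^3V$.

This gives $2^{O_\varepsilon(L)}=N^{O_\varepsilon(1)}$ plans. Some map is injective on the agents with big modes, and some table then gives each of them its own label. That plan permits all the chosen modes. □

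### 4.4 Rounding

**Proposition 4.5** *Given a plan and a solution of (2) of value $\nu$, we can compute in polynomial time a feasible assignment of net profit at least $\nu-O(\varepsilon)V$.*

**Proof:** There are five steps.

*Step 1: Grouping the tokens.* In each market, apply Lemma 3.1 to the demand. Round demanded lengths up to $T$ and supplied lengths down to $T$. For $s\in T$, the supply of length at least $s$ is unchanged. The demand of length at least $s$ grows by at most $\varepsilon$ times the demand of the market. The total weight of all demand is $O(V)$, so this costs $O(\varepsilon)V$.

Call the remaining tokens *goods*. There are $O(1/\varepsilon)$ goods of each weight, and $O(L/\varepsilon^2)$ in all. Within each tail, add up the variables of tokens that were rounded to the same good. For colors, the sums lie in the cones of the goods, because the cones are convex and grow with the length.

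A *profile* is a non-negative vector $\Pi=(d_g,u_g,v_g)_g$, indexed by the goods, with $v_g\le q_gd_g$. Its entries represent demand, supply and value. Define
$$\operatorname{val}(\Pi)=\sum_gv_g-\sum_{\tau,q}q\,\max_s\Big(\sum_{g=(\tau,q,s'),\ s'\ge s}(d_g-u_g)\Big)^+,\qquad\|\Pi\|=\sum_g(q_gd_g+q_gu_g+v_g).$$
Removing a summand $\Pi'$ from a sum of profiles lowers val by at most $\|\Pi'\|$.

*Step 2: Making heads and tails integral.* Consider a signature $\lambda$ with $y_\lambda>0$, and its tail $z_\lambda/y_\lambda$.

For a bin, round every $u_g$ down to an integer. The weight lost is at most the sum of $q_g$ over goods with $q_g\le\varepsilon^2B$, which is $O(\varepsilon B)$. The profiles of this tail and of the heads record their supplies.

For a color, apply Lemma 3.3 to all the vectors $x^\tau$ and $x^g$. Use size and profit as the functions for $x^\tau$, and the functions of Lemma 3.4 for $x^g$. We obtain disjoint sets $Y_\tau$ and $Y_g$. Lemma 3.4 turns each $Y_g$ into at most $d_g$ pieces that fit the good $g$. The profit lost on these goods is at most
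$$\sum_{g:\ q_g\le\sigma}\big(2\varepsilon q_gd_g+O(q_g/\varepsilon^2)\big)\le6\varepsilon B+O(\sigma/\varepsilon^3)=O(\varepsilon B).$$
The profile of the tail keeps the demands $d_g$. Its entry $v_g$ is the net profit of the pieces made from $Y_g$. If that is negative, discard these pieces and put $v_g=0$. In either case, $v_g\le p_{\tau_g}(x^g)\le q_gd_g$.

For each head of this signature separately, apply Lemma 3.3 to the vectors $\varphi_k\mathbf 1_{Y_{\tau_k}}$, with size and profit as the functions. Add $E_k$ to the $k$-th resulting set. This gives a piece that fits its token and has profit in $[p_k-8\sigma,\,p_k]$.

Since profits depend on the type, an item of $E_k$ may also occur in one other piece of the head or the tail. Its profit there is at most $\sigma$. To pay for this, define the *credit* of a head piece as its net profit minus $\sigma|E_k|$. The credit of a tail piece is its net profit. The profile of the head records its demands and the positive parts of its credits; head pieces of negative credit are discarded. As $h$ and $\sum_k|E_k|$ are at most $\varepsilon B/\sigma$, the head loses $O(\varepsilon B)$.

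Every mode $\mu$ now has a profile $\Pi_\mu$, the sum of its head and tail profiles, with $\|\Pi_\mu\|=O(B_\mu)$. Modes with the same signature have the same tail. By the budget constraint in (2),
$$\operatorname{val}\Big(\sum_\mu y_\mu\Pi_\mu\Big)\ge\nu-O(\varepsilon)V .$$

*Step 3: Choosing signatures.* Apply Lemma 3.2 to the agents and their distributions on the profiles $\Pi_\mu$. Only $O(L/\varepsilon^2)$ agents are split. Remove their small modes from the sum, losing $O(\beta L/\varepsilon^2)=O(\varepsilon)V$.

The plan permits at most one big signature per agent. Hence each agent now contributes at most one tail, with a coefficient $\alpha\le1$, and heads of the same signature whose coefficients total $\alpha$.

*Step 4: Choosing heads.* Keep the tails fixed. Apply Lemma 3.2 to the head profiles, giving the zero vector the remaining probability $1-\alpha$. Remove the heads of the split agents.

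A split agent is not pinned. If it is assigned a coordinate of a good of weight $q$, then one of its heads contains that good. Its budget therefore satisfies
$$q\le B\le\min\{\varepsilon^3V,\ q/\delta\}.$$
There are $O(1/\varepsilon)$ coordinates for each weight, so the loss is at most
$$O(1/\varepsilon)\sum_{q\le\varepsilon^3V}\min\{\varepsilon^3V,\ q/\delta\}\le O(1/\varepsilon)\cdot\varepsilon^3V\big(\log_2(1/\delta)+2\big)=O(\varepsilon)V .$$

Let $\Pi=(d_g,u_g,v_g)_g$ be the remaining sum. Each agent contributes at most one head, with coefficient 1, and at most one tail, of the same signature and with coefficient at most 1.

*Step 5: Matching.* In each bin, open slots for its head and its entire tail. This respects $c(j)$ and $K(j)$, and gives at least $u_g$ slots for each good $g$. Let each color offer the pieces of its head and its entire tail. There are at most $K(a)$ of them. Compute a maximum-credit matching of the offered pieces to slots of their type and of sufficient length.

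We claim that its credit is at least $\operatorname{val}(\Pi)$. Give each piece the coefficient of its head or tail. The pieces of good $g$ then have total coefficient at most $d_g$ and weighted credit $v_g$.

In a market of weight $q$, let $\Delta$ be the maximum that appears in the definition of val. Scale down the goods of this market, starting with the longest, until $\sum_gd_g$ has decreased by $\Delta$. Scale the coefficients of their pieces accordingly. Since $v_g\le qd_g$, this loses credit at most $q\Delta$.

Now, for every $s$, the demand of length at least $s$ in the market is at most the number of its slots of length at least $s$. By Hall's condition, the scaled pieces have a fractional matching to the slots. The integrality of bipartite matching proves the claim.

Finally, if an item of some $E_k$ is used twice, delete its other copy. The credits have paid for this. The assignment is feasible, and its net profit is at least $\operatorname{val}(\Pi)\ge\nu-O(\varepsilon)V$. □

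To complete the proof of Theorem 4.1, try all guesses of $W$ and $V$ and all listed plans. Solve (2) whenever it is feasible, round the solution, and return the best assignment found, allowing the empty one. Since $V<2p(A)$, Propositions 4.4 and 4.5 give net profit at least
$$p(A)-w(A)-O(\varepsilon)p(A)=\Phi(A)+(\rho-O(\varepsilon))\,p(A).$$
We have $p(A)\ge\Phi(A)\ge(1-12\varepsilon)\mathrm{opt}$. For $\varepsilon$ sufficiently small in terms of $\rho$ and $t$, the net profit is therefore at least $\mathrm{opt}$. □

**Corollary 4.6** *Multiple Knapsack with Setups admits a PTAS when setups have sizes but no costs, whether or not families may be split. For every fixed $t$, MKARCC with at most $t$ distinct sets $I(j)$ admits a PTAS.*

## 5 The MKARCC Problem

We use the following gap problem, with constants $\alpha>0$ and $D$. The input is a 3-CNF formula on $\nu$ variables, each occurring in at least one and at most $D$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment falsifies at least $\alpha\nu$ clauses.

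For suitable constants this problem is NP-hard [2, 22]. **Gap-ETH** [7, 20] is the hypothesis that, for suitable constants and some $\zeta>0$, it cannot be solved in time $O(2^{\zeta\nu})$. The bound on occurrences follows from the usual formulation by the linear-size reduction of [22].

**Theorem 5.1** *Consider MKARCC with one color per bin, on instances whose sets $I(j)$ form a chain under inclusion.*

1. *There is $\varepsilon_0>0$ such that a $(1-\varepsilon_0)$-approximation is NP-hard, even with unit profits.*
2. *Under Gap-ETH, there are $\varepsilon_0,c_0>0$ such that the following holds for every $t\ge1$ and every rational $0<\varepsilon\le\varepsilon_0$. No $(1-\varepsilon)$-approximation algorithm for instances with at most $t$ distinct sets $I(j)$ runs in time $O(N^{c_0t/\varepsilon})$.*

**Proof:** We first pass to exact cover, in a standard way. Create an element $(C,x,v)$ for every clause $C$, variable $x$ of $C$ and value $v\in\{0,1\}$. A variable $x$ owns the set $\{(C,x,1-v):C\ni x\}$ for each value $v$. A clause $C$ owns the set $\{(C,x,\omega(x)):x\in C\}$ for each assignment $\omega$ of its variables that satisfies it.

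Give every owner private elements, contained in all of its sets, so that all sets have size $D+4$. If there are $k$ owners, there are $M=(D+4)k=\Theta(\nu)$ elements. Each element $e$ lies in $\deg(e)\in\{1,\dots,7\}$ sets.

A satisfying assignment gives $k$ sets that partition the elements. Conversely, given any family of sets, call an element *bad* if it is not covered exactly once. Assign each variable according to its chosen set, if that set is unique. A clause $C$ is then satisfied unless there is a bad element among the elements $(C,x,v)$ and the private elements of $C$ and its variables. In the negative case, every family therefore has at least $\alpha\nu/D=\Omega(M)$ bad elements.

*The instance.* Let $0<\gamma\le1$. Number the elements $1,\dots,M$, and split them into at most $t$ intervals of at most $\lceil M/t\rceil$ elements. Put $n_e=1$ for the first element of an interval, and $n_e=\lceil(1+\gamma)n_{e-1}\rceil$ for the others. Then $n_e\le M(1+\gamma)^{M/t}$.

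- Every set $S$ is a color. For each $e\in S$, it has $n_e$ items of size $2M-e$ and profit $1/n_e$.
- For each $e$ there are $(\deg(e)-1)n_e$ small bins of capacity $2M-e$. They admit the items whose element lies in the interval of $e$ or in an earlier interval.
- There are $k$ large bins, which admit all items and have room for all of them.

The sets $I(j)$ are nested, and at most $t$ of them are distinct. The total profit is at most $7M$. Profits can be scaled to integers of $M^{O(1)}$ bits. A small bin holds at most one item. An item of element $e$ can use a small bin of element $e'$ exactly when $e'\le e$ and both lie in the same interval.

If the formula is satisfiable, put the colors of the partition into the large bins. All other items fit into the small bins of their own elements, so everything is packed.

Now consider any assignment in the negative case. We may assume that a color that appears in a large bin is packed there entirely. Suppose these colors cover element $e$ exactly $u_e+1$ times. There are at most $k$ such colors, so $\sum_eu_e\le0$. The bound on bad elements gives $\sum_e|u_e|=\Omega(M)$.

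Let $d_e$ be the profit of the unpacked items of element $e$, and let $d=\sum_ed_e$. The small bins hold $n_e(\deg(e)-1-u_e-d_e)$ items of element $e$. Counting items and bins over a prefix of an interval gives
$$s_e:=\frac1{n_e}\sum_{e'}n_{e'}(u_{e'}+d_{e'})\ge0,$$
where $e'\le e$ ranges over the interval of $e$. Also,
$$u_e+d_e=s_e-\frac{n_{e-1}}{n_e}\,s_{e-1},$$
with the last term absent at the start of an interval. Since $n_{e-1}/n_e\le1-\gamma/2$ within an interval, summing yields $d\ge\frac\gamma2\sum_es_e$. Consequently,
$$\sum_e|u_e|\le d+2\sum_es_e\le5d/\gamma .$$
Thus $d=\Omega(\gamma M)$. For a suitable rational constant $\varepsilon_0$, every assignment loses more than an $\varepsilon_0\gamma$ fraction of the total profit.

For part 1, take $t=M$ and $\gamma=1$. All $n_e$ equal 1, and the reduction is polynomial.

For part 2, take $\gamma=\varepsilon/\varepsilon_0$. The length of the instance, and the time needed to build it, are at most $M^{O(1)}2^{O(\varepsilon M/t)}$. Suppose that a $(1-\varepsilon)$-approximation runs in time $O(N^\kappa)$. Here $\kappa\ge1$, since a solution must be written down. The gap problem is then solved in time $\nu^{O(\kappa)}2^{O(\kappa\varepsilon\nu/t)}$, with absolute constants in the exponents. For small enough $c_0$, this contradicts Gap-ETH when $\kappa\le c_0t/\varepsilon$. □

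**Corollary 5.2** *Assume Gap-ETH, and let $t(N)\ge1$ be non-decreasing. MKARCC on instances with at most $t(N)$ distinct sets $I(j)$ admits a PTAS if, and only if, $t(N)$ is bounded. It admits no EPTAS even without assignment restrictions.*

**Proof:** The bounded case is Corollary 4.6. If $t(N)$ is unbounded, a polynomial-time $(1-\varepsilon_0)$-approximation would handle all sufficiently large instances for every fixed $t$, with a single exponent. This contradicts Theorem 5.1. For the last statement take $t=1$, where the construction has $I(j)=I$ for all $j$. □

## 6 Conclusions

We gave an approximation scheme for generalized assignment with colors, setups and limits on both bins and colors, for any fixed number of bin types. Under Gap-ETH, neither an unbounded number of types nor an efficient scheme is possible, already for MKARCC with nested restrictions.

The exponent of our algorithm is exponential in $1/\varepsilon$, so the scheme is not practical. One open problem is to close the gap between this exponent and the lower bound $\Omega(t/\varepsilon)$. Another is to determine the best ratio achievable in time $f(t)N^{O(1)}$. Under Gap-ETH, Theorem 5.1 bounds this ratio away from 1.
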